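# Self-Tuned Policy Gradient Attains the Goemans–Williamson Ratio in Symmetric Two-Project Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quality of the equilibria that learning agents reach in Hedonic Project Games with symmetric preferences. Each agent runs noisy entropy-regularized policy gradient and adjusts her own temperature to keep her entropy at a target. We prove that, with suitable step sizes, the agents' policy parameters approach a Gaussian vector whose correlation matrix nearly solves the Goemans–Williamson semidefinite program. Greedy commitment followed by improving moves then gives a pure approximate Nash equilibrium with high probability. With two projects and zero rewards, its expected welfare is at least $0.878$ of the optimum, up to an arbitrarily small additive error, where welfare counts friends kept together and enemies kept apart. The worst equilibrium attains $1/2$, and under standard complexity assumptions no polynomial-time planner improves on our ratio. For more projects we obtain the ratio $0.56$. When the total preference is nonnegative, we also obtain a logarithmic approximation of utilitarian welfare. Project rewards cause an additive loss that is linear in the total reward up to a logarithm, and a linear loss is unavoidable for two projects. The agents use bandit feedback and a common clock, store a constant number of scalars, and exchange no messages. The number of rounds is a polynomial of large degree.

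## 1 INTRODUCTION

A company opens two new projects and lets its engineers choose between them, week by week. You do not yet know which colleagues you work well with. All you learn each Friday is how the week went. You lean toward the project that has treated you better, while taking care not to settle too early, and your colleagues do the same. Eventually nobody wants to move. A manager who knew every working relationship could have assigned the teams instead. How much better would she have done?

The *hedonic project games* of Valizadeh et al. [2026] describe such choices by combining shared project rewards with additive preferences over teammates. Those authors ask which outcomes emerge and whether they are efficient. Their analysis concerns convergence to equilibrium. Its bound on global optimality assumes a concave potential, which, as they note, fails in general. Equilibrium alone gives a weak guarantee: with two projects it may satisfy only half as many relationships as the optimum, while a planner using semidefinite programming satisfies a fraction $\alpha\approx0.878$ of the optimum [Goemans and Williamson, 1995].

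We show that independent learners can close this gap. Our algorithm, `ST-PG` (Self-Tuned Policy Gradient), uses familiar components: a one-sample policy gradient, an entropy bonus, Gaussian parameter noise, and automatic temperature adjustment. The main observation is that *the agents' temperatures become dual variables of the planner's semidefinite program, and the fluctuations of their policies become its primal solution*. When every agent picks the project she currently favors, the population performs random-hyperplane rounding. No agent stores a vector or estimates a single preference.

Table 1 summarizes the results. The guarantees require symmetric mean preferences, hold in expectation, and take $\mathrm{poly}(n,m,1/\varepsilon)$ rounds for $n$ agents, $m$ projects and accuracy $\varepsilon$. Theorems 2 and 3 give the additive loss caused by rewards.

Table 1: Fraction of optimal welfare at zero rewards, up to an additive $\varepsilon$. Here $W$ is utilitarian welfare and $W^+$ is its nonnegative shift (Section 3.1).

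| Setting | Worst equilibrium | `ST-PG` | Polynomial-time planner |
|---|---|---|---|
| $m=2$, $W^+$ | $1/2$ | $\alpha$ | $\alpha$, optimal (Proposition 1) |
| $m\ge3$, $W^+$ | $1/m$ | $0.56$ | $0.7666$ for $m\ge n$ [Swamy, 2004] |
| Total preference $\ge0$, $W$ | arbitrarily small | $\Omega(1/\log(nm/\varepsilon))$ | $\Omega(1/\log n)$ for $m\ge n$ [Bullinger et al., 2025] |

## 2 RELATED WORKS

Hedonic project games combine additively separable hedonic games [Bogomolnaia and Jackson, 2002] with project games [Bilò et al., 2023]. With two projects and no rewards they are party affiliation games, which include cut games [Christodoulou et al., 2012]. Bandit algorithms for congestion games [Cui et al., 2022] and selfish coalition formation [Cohen and Agmon, 2025a,b] bound the Nash regret. However, that criterion does not distinguish good equilibria from bad ones.

Smoothness arguments extend price-of-anarchy bounds to no-regret play [Roughgarden, 2015], but they cannot exceed the value of the worst equilibrium. Log-linear learning [Blume, 1993] and trial-and-error learning [Pradelski and Young, 2012] select good equilibria in the long run, but such selection can take exponential time [Montanari and Saberi, 2010]. Balcan et al. [2009] improve outcomes with the help of an informed authority. We know of no earlier payoff-based gradient dynamics with the guarantee $\alpha$ on every instance.

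In optimization, spectral partitioning achieves $0.614$ for Max-Cut [Trevisan, 2012, Soto, 2015]. Local optimization can solve the semidefinite relaxation when each vertex holds a vector of dimension about $\sqrt{2n}$ [Boumal et al., 2016]. Steinerberger [2021] proves guarantees for global minimizers of oscillator energies. Closest in spirit are Ising machines that control each spin's amplitude by feedback [Leleu et al., 2019], and the interpretation of gain controls as Lagrange multipliers [Vadlamani et al., 2020]. To our knowledge, these come without a worst-case ratio.

Several ingredients are borrowed. The gradient estimator is due to Williams [1992], the noisy update to Welling and Teh [2011], and the temperature rule to Haarnoja et al. [2018]. The equation $\varphi=0$ in Section 3.4.2 defines the usual central path [Vandenberghe and Boyd, 1996] and also appears for infinite-component spin glasses [Aspelmeier and Moore, 2004]. The rounding analyses follow Goemans and Williamson [1995] and Charikar and Wirth [2004]. Our contribution is to prove that independent bandit learners generate the required Gaussian vector in polynomial time, and to carry its guarantee through to an equilibrium.

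## 3 DEFINITIONS AND NOTATION

We first describe the game and the feedback, and then present the algorithm and its analysis. Proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, and $H_k=\sum_{l=1}^k1/l$.

### 3.1 STATIC GAME MODEL

There are agents $N=\{1,\dots,n\}$ and projects $M=\{1,\dots,m\}$, with $n,m\ge2$. Project $j$ has reward $r(j)\ge0$, and $R=\sum_jr(j)$. A profile $\mathbf s\in M^n$ induces coalitions $C_j(\mathbf s)=\{i:s_i=j\}$. Agent $i$ has mean preference $\bar p_i(k)$ for agent $k$, of either sign, scaled by $\gamma\ge0$. Put $P_{ik}=\gamma\bar p_i(k)$ and $P_{ii}=0$. Her utility is

$$u_i(\mathbf s)=\frac{r(s_i)}{|C_{s_i}(\mathbf s)|}+\sum_{k\in C_{s_i}(\mathbf s)}P_{ik}.$$

A profile is a *pure $\varepsilon$-Nash equilibrium* if no agent gains more than $\varepsilon$ by changing her project.

**Assumption 1** (Symmetry). $P_{ik}=P_{ki}$ for all $i,k$.

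Sums over $i,k$ run over ordered pairs. Let $V_\pm=\sum_{i,k}\max\{0,\pm P_{ik}\}$, and let $V=V_+-V_-$ be the *total preference*. Define

$$S(\mathbf s)=\sum_{i,k}P_{ik}\mathbf 1\{s_i=s_k\},\qquad \mathrm{Ag}(\mathbf s)=S(\mathbf s)+V_- .$$

The *agreement* $\mathrm{Ag}(\mathbf s)$ is the total weight $|P_{ik}|$ of friends who are together and enemies who are apart.

**Definition 1.** *The welfare of $\mathbf s$ is $W(\mathbf s)=\sum_iu_i(\mathbf s)$. Its shifted welfare is*

$$W^+(\mathbf s)=W(\mathbf s)+V_-=\sum_{j:\,C_j(\mathbf s)\ne\emptyset}r(j)+\mathrm{Ag}(\mathbf s).$$

*Their maxima are $\mathrm{OPT}$ and $\mathrm{OPT}^+$.*

The shift adds a constant to each utility and leaves incentives unchanged. It is the usual convention in cut and party affiliation games.

### 3.2 ONLINE LEARNING MODEL

In round $t$, preferences $p_i^t(k)$ with means $\bar p_i(k)$ are drawn independently of the past and of the current profile. They may be correlated within a round. Under *bandit feedback*, agent $i$ observes only her realized utility $u_i^t$.

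**Assumption 2** (Normalization). Almost surely, $\max_jr(j)+\gamma\sum_{k\ne i}|p_i^t(k)|\le1$ for all $i,t$.

Bounded preferences satisfy this after rescaling. It implies $|u_i^t|\le1$ and $V_++V_-\le n$. Each agent knows $n$, $m$, the algorithm's parameters, the round number and her own index. She does not know the rewards or the preferences, and her randomness is private.

### 3.3 EFFICIENCY OF A NASH EQUILIBRIUM

The potential below is that of Valizadeh et al. [2026].

**Lemma 1.** *Under Assumption 1, $\Phi(\mathbf s)=\sum_jr(j)H_{|C_j(\mathbf s)|}+S(\mathbf s)/2$ is an exact potential. Every pure $\varepsilon$-Nash equilibrium satisfies*

$$W^+(\mathbf s)\ge \tfrac1mV_++\left(1-\tfrac1m\right)V_--n\varepsilon .$$

At zero rewards, exact equilibria therefore attain a fraction $1/m$ of $\mathrm{OPT}^+$. Stability alone implies nothing stronger.

**Example 1.** Let $r=0$. Take agents $(j,c)\in M\times\{1,2\}$, with equal friendships between agents who share a coordinate. If $(j,c)$ chooses project $j$, every agent has one friend in each project. This is an equilibrium with $W^+=\mathrm{OPT}^+/m$.

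For unshifted welfare, take four agents with $P_{13}=P_{24}=1/3$, $P_{14}=P_{23}=-1/3$ and a small $P_{12}=P_{34}=\delta>0$. Then $V>0$, and the grand coalition is a strict equilibrium with $W=4\delta$, while $\mathrm{OPT}\ge4/3$.

### 3.4 DISTRIBUTED SELF-TUNING ALGORITHM

During learning, agents mix between projects 1 and 2, which we label $+1$ and $-1$. Agent $i$ holds a parameter $\theta_i$ and plays $\pm1$ with probability $e^{\pm\theta_i}/(2\cosh\theta_i)$. The entropy of this policy is $\ln2-D(\theta_i)$, where

$$D(\theta)=\theta\tanh\theta-\ln\cosh\theta .$$

She also holds a temperature $\lambda_i$, the weight of her entropy bonus. She raises it when her entropy is below $\ln2-\sigma^2/2$ and lowers it otherwise. Her one-sample gradient estimate is

$$\hat g_i^t=2u_i^t\,(s_i^t-\tanh\theta_i^t).$$

Fix $\varepsilon\in(0,1)$ and put $L=\lceil C_0(m+n/\varepsilon)\rceil$, where $C_0$ is a sufficiently large absolute constant. We use

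$$\tau=L^{-1},\quad\sigma=L^{-32},\quad\eta=L^{-120},\quad\kappa=L^{-240},\quad K=L^{210},\quad T=L^{245}. \tag{1}$$

These exponents are chosen to keep the proofs simple and are not optimized.

**Algorithm 1** `ST-PG`, as run by agent $i$

**Input:** the parameters (1) and a probability $q\in[0,1)$.

1. **Calibrate.** Play $K$ rounds with $\theta_i=0$, and let $\hat b_i$ be the average of $\hat g_i$.
2. **Learn.** Set $\theta_i^0=0$ and $\lambda_i^0=3$. For $t=0,\dots,T-1$, play the current policy, draw a fresh $\xi_i^t\sim\mathcal N(0,1)$, and update
$$\theta_i^{t+1}=\theta_i^t+\eta\big(\hat g_i^t-\hat b_i-\lambda_i^tD'(\theta_i^t)\big)+\sigma\sqrt{2\eta\tau}\,\xi_i^t, \tag{2}$$
$$\lambda_i^{t+1}=\lambda_i^t+\kappa\big(2D(\theta_i^t)/\sigma^2-1\big). \tag{3}$$
3. **Commit.** Select a project by one of two rules.
   - **Option A (Greedy):** select $\operatorname{sign}\theta_i^T$.
   - **Option B (Soft):** select a random sign whose mean is $\theta_i^T/(2\sigma\sqrt{\ln L})$, clipped to $[-1,1]$.

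   With probability $q$, replace the selection by a uniformly random project in $M$.
4. **Settle.** In passes $\ell=1,\dots,5L^2$, the agents take turns in index order. On her turn, an agent tries each project $L^7$ times while the others stay put. She moves to the empirically best project if its estimated gain exceeds $1/(2L)+\ell/(20L^3)$.

**Communication cost.** There is none, and each agent stores $O(1)$ scalars. Indices are used only to take turns in Step 4. Calibration removes the drift caused by $r(1)\ne r(2)$. If these rewards are equal, one may simply set $\hat b_i=0$.

#### 3.4.1 Stochastic Gradient Estimation

Let $g_i(\theta)$ be the conditional mean of $\hat g_i^t$ when $\theta^t=\theta$. Near the uniform policy, this field is almost affine.

**Lemma 2.** *Under Assumptions 1–2, there are numbers $b$ and $0\le\rho\le4R/n^2$ with the following property. The symmetric matrix $A=P-\rho(\mathbf 1\mathbf 1^\top-I)$ has zero diagonal and absolute row sums at most $2$, and*

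$$|g_i(\theta)-b-(A\theta)_i|\le2n^2\|\theta\|_\infty^2\qquad\text{whenever }\|\theta\|_\infty\le1 .$$

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. We write $\mathrm{SDP}(A)$ for the maximum of $\langle A,X\rangle=\sum_{i,k}A_{ik}X_{ik}$ over correlation matrices $X$.

#### 3.4.2 Temperature Dynamics

Put $x^t=\theta^t/\sigma$ and $B(\lambda)=\operatorname{diag}(\lambda)-A$. When $B(\lambda)\succ0$, define

$$X(\lambda)=\tau B(\lambda)^{-1},\qquad \varphi_i(\lambda)=X(\lambda)_{ii}-1 .$$

For frozen temperatures, (2) is close to a Gaussian autoregression with stationary covariance $X(\lambda)$. The average drift of (3) is then close to $\varphi(\lambda)$. This is the negative gradient of

$$\sum_i\lambda_i-\tau\ln\det B(\lambda),$$

the barrier function for the dual of $\mathrm{SDP}(A)$. The temperatures thus solve a convex problem, even though the potential is not concave.

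Let $h=\kappa K=L^{-30}$, and define

$$\mathcal D=\{\lambda:B(\lambda)\succ0,\ \|\varphi(\lambda)\|\le\sqrt n,\ \max_i\lambda_i\le L\},\qquad \mathcal C=\{\lambda:L^{-3}I\preceq B(\lambda)\preceq2LI\}.$$

**Lemma 3.** *Under Assumptions 1–2:*

1. *$3\cdot\mathbf 1\in\mathcal D\subseteq\mathcal C$, and $\operatorname{tr}X(\lambda)\le2n$ on $\mathcal D$.*
2. *If $\lambda\in\mathcal D$ and $\|d\|\le L^{-20}$, then $\lambda'=\lambda+h(\varphi(\lambda)+d)$ lies in $\mathcal D$, and*
$$\|\varphi(\lambda')\|\le(1-hL^{-4})\|\varphi(\lambda)\|+hL^5\|d\| .$$
3. *Some $\lambda^\star\in\mathcal C$ has $\varphi(\lambda^\star)=0$, and $\|\lambda-\lambda^\star\|\le L^4\|\varphi(\lambda)\|$ on $\mathcal C$. The correlation matrix $X^\star=X(\lambda^\star)$ satisfies $\langle A,X^\star\rangle\ge\mathrm{SDP}(A)-n/L$.*

#### 3.4.3 Policy Dynamics

Divide Step 2 into $L^{35}$ blocks of $K$ rounds. A block has a *good start* if, at its first round, $\lambda\in\mathcal D$, $\|x\|\le L/2$, and $|\hat b_i-b|\le\sigma^2$ for all $i$. Each such block implements one step of Lemma 3.

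**Lemma 4.** *Under Assumptions 1–2, condition on a history that gives a block a good start with temperatures $\lambda$. With probability at least $1-L^{-39}$:*

1. *throughout the block, $\|x^t\|\le L$ and $\|\lambda^t-\lambda\|_\infty\le L^{-28}$;*
2. *at its end, $\|x\|\le L/2$ and the temperatures equal $\lambda+h(\varphi(\lambda)+d)$ with $\|d\|\le L^{-20}$.*

#### 3.4.4 Convergence Analysis

We first identify the distribution of the learned parameters. We then bound the welfare lost while settling, and combine the two results.

**Theorem 1.** *Under Assumptions 1–2, there is a Gaussian vector $Z\sim\mathcal N(0,X^\star)$, defined on the same probability space as the play, such that*

$$\Pr\big[\,\|\theta^T/\sigma-Z\|\le L^{-2}\,\big]\ge1-L^{-2}.$$

*The correlation matrix $X^\star$ is deterministic and satisfies*

$$\langle P,X^\star\rangle\ge\mathrm{SDP}(P)-4R-n/L. \tag{4}$$

**Nash Equilibrium Convergence.** Let $\mathbf s^\circ$ be the profile after Step 3 and $\hat{\mathbf s}$ the final profile. Put $c_q=\ln\min\{1+2n,\,2m/q\}$, with $2m/0=\infty$.

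**Lemma 5.** *Under Assumptions 1–2, Algorithm 1 ends within $2T$ rounds. With probability at least $1-L^{-2}$, $\hat{\mathbf s}$ is a pure $(1/L)$-Nash equilibrium. Moreover,*

$$\mathbb E\,S(\hat{\mathbf s})\ge\mathbb E\,S(\mathbf s^\circ)-2c_qR-2n/L^2 .$$

**Welfare Guarantees.** Let $\alpha=\min_{0<\vartheta\le\pi}\frac{2\vartheta}{\pi(1-\cos\vartheta)}=0.878\ldots$

**Theorem 2.** *Let $m=2$. Under Assumptions 1–2, Option A ends in a pure $\varepsilon$-Nash equilibrium with probability at least $1-\varepsilon$, and*

$$\mathbb E\,W^+(\hat{\mathbf s})\ge(1-q)^2\alpha\,\mathrm{OPT}^+-(3+2c_q)R-\varepsilon .$$

*In particular, for zero rewards and $q=0$, $\ \mathbb E\,W^+(\hat{\mathbf s})\ge\alpha\,\mathrm{OPT}^+-\varepsilon$.*

For fixed $q>0$, the reward term is $O(R)$ uniformly in $n$. The ratio is therefore as close to $\alpha$ as desired once $\mathrm{OPT}^+$ exceeds a sufficiently large constant multiple of $R+\varepsilon$.

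**Theorem 3.** *For any $m\ge2$, under Assumptions 1–2, both options end in a pure $\varepsilon$-Nash equilibrium with probability at least $1-\varepsilon$. Option A satisfies*

$$\mathbb E\,W^+(\hat{\mathbf s})\ge0.56\,(1-q)^2\,\mathrm{OPT}^+-(3+2c_q)R-\varepsilon .$$

*If $V\ge0$, Option B satisfies*

$$\mathbb E\,W(\hat{\mathbf s})\ge(1-q)^2\,\frac{\mathrm{OPT}}{8\ln L}-(3+2c_q)R-\varepsilon .$$

## 4 TIGHTNESS ANALYSIS

**The ratio.** Approximating Max-Cut within any constant above $\alpha$ is NP-hard under the Unique Games Conjecture [Khot et al., 2007, Mossel et al., 2010]. A recent preprint states this hardness without the conjecture, for simple unweighted graphs [OpenAI, 2026]. The next proposition transfers it to our setting.

**Proposition 1.** *Suppose that approximating unweighted Max-Cut within any constant above $\alpha$ is NP-hard, and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $c>0$. No randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ achieves $\mathbb E\,W^+\ge(\alpha+c)\mathrm{OPT}^+-\varepsilon$ on all two-project, zero-reward games satisfying Assumptions 1–2. This holds even if it knows $P$ and need not output an equilibrium.*

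**The reward term.** Take two agents with $r(1)=R=1/2$, $r(2)=0$ and $P_{12}=-w$, where $0<w<R/2$. Project 1 is strictly dominant. The unique equilibrium has $W^+=R$, whereas $\mathrm{OPT}^+=R+2w$. As $w\uparrow R/2$, the equilibrium falls short of $\alpha\,\mathrm{OPT}^+$ by $(2\alpha-1)R>0.75R$. Any guarantee of ratio $\alpha$ at equilibrium must therefore lose $\Omega(R)$.

## 5 CONCLUSION

Individual temperature tuning makes noisy policy gradient solve a semidefinite program. In symmetric two-project games without rewards, bandit learners thereby reach approximate equilibria with the best welfare ratio available to a polynomial-time planner. The analysis uses injected noise, widely separated time scales and an explicit commitment step, and its polynomial bound is far from practical. It remains open whether sampling noise alone suffices, how small the degree can be made, and whether such learners can match the planner's ratio for shifted welfare with three or more projects.

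## APPENDIX: PROOFS

Throughout, $n,m\le L$, and $L$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute, so our choice of $C_0$ makes the final $O(n/L)$ errors at most $\varepsilon$.

### A.1 Proof of Lemma 1

Adding agent $i$ to project $j$, with the others fixed, raises $\Phi$ by exactly $u_i(j,\mathbf s_{-i})$. Hence $\Phi$ is an exact potential. At an $\varepsilon$-equilibrium,

$$u_i(\mathbf s)\ge\frac1m\sum_ju_i(j,\mathbf s_{-i})-\varepsilon\ge\frac1m\sum_kP_{ik}-\varepsilon .$$

Sum over $i$ and add $V_-$. ∎

### A.2 Proof of Lemma 2

Put $\mu_k=\tanh\theta_k$. Let $\Delta_i(\mu)$ be agent $i$'s expected utility from project 1 minus that from project 2. Direct calculation gives $g_i(\theta)=(1-\mu_i^2)\Delta_i(\mu)$ and

$$\Delta_i(\mu)=(P\mu)_i+r(1)\,\mathbb E\frac1{1+n_1}-r(2)\,\mathbb E\frac1{1+n_2},$$

where $n_j$ counts the other agents in project $j$. The value $b=\Delta_i(0)$ does not depend on $i$, and it is zero if $r(1)=r(2)$.

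For $k\ne i$ we have $\partial_k\Delta_i(0)=P_{ik}-\rho$, where

$$\rho=\frac{r(1)+r(2)}2\;\mathbb E\frac1{(U+1)(U+2)},\qquad U\sim\mathrm{Bin}(n-2,\tfrac12).$$

Since $\frac1{(U+1)(U+2)}=\int_0^1v(1-v)^U\,dv$, this expectation equals

$$\int_0^1v(1-v/2)^{n-2}\,dv\le\int_0^2v(1-v/2)^{n-2}\,dv=\frac4{n(n-1)}.$$

Thus $\rho n^2\le4R$ and $\rho(n-1)\le2\max_jr(j)$. Assumption 2 gives $\sum_k|P_{ik}|\le1-\max_jr(j)$, so the absolute row sums of $A$ are at most 2.

The function $\Delta_i$ is multilinear and bounded by 2 on $[-1,1]^n$. Each mixed second derivative is a signed average of four of its values, so it is also bounded by 2. With $a=\|\theta\|_\infty\le1$, Taylor's theorem gives

$$|\Delta_i(\mu)-b-(A\mu)_i|\le n^2a^2 .$$

Finally, $|g_i-\Delta_i|\le2a^2$ and $|(A(\mu-\theta))_i|\le2a^3/3$. The three errors sum to at most $2n^2a^2$. ∎

### A.3 Proof of Lemma 3

*Part 1.* Since $\|A\|\le2$, we have $B(3\cdot\mathbf 1)\succeq I$. At this point $0<X_{ii}\le\tau$, so $3\cdot\mathbf 1\in\mathcal D$. On $\mathcal D$,

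$$\|X\|\le\operatorname{tr}X\le n+\sqrt n\,\|\varphi\|\le2n .$$

Therefore $2L^{-3}I\preceq\frac\tau{2n}I\preceq B\preceq(L+2)I$. In particular, every point within distance $L^{-3}$ of $\mathcal D$ lies in $\mathcal C$.

*Part 2.* We have $\partial\varphi_i/\partial\lambda_k=-\tau\,((B^{-1})_{ik})^2$. The entrywise square of $B^{-1}$ is a principal submatrix of $B^{-1}\otimes B^{-1}$. On $\mathcal C$, the negative Jacobian of $\varphi$ is therefore symmetric, with eigenvalues in $[\tau/(4L^2),\tau L^6]\subseteq[L^{-4},L^5]$. The set $\mathcal C$ is convex. Integrating along a segment gives, for $\lambda,\lambda'\in\mathcal C$,

$$\varphi(\lambda')-\varphi(\lambda)=-\Gamma(\lambda'-\lambda)\quad\text{for some }\ L^{-4}I\preceq\Gamma\preceq L^5I. \tag{5}$$

The step in the lemma has length at most $h(\sqrt n+1)\le L^{-3}$, so $\lambda'\in\mathcal C$. By (5),

$$\varphi(\lambda')=(I-h\Gamma)\varphi(\lambda)-h\Gamma d .$$

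This proves the stated inequality. Since $L^9\|d\|\le1$, it also gives $\|\varphi(\lambda')\|\le\sqrt n$.

It remains to check $\lambda_i'\le L$. If $X_{ii}<1/2$, then $\lambda_i'<\lambda_i$. Otherwise, the identity $BX=\tau I$ and the bound $|X_{ik}|\le\sqrt{2nX_{ii}}$ give

$$\lambda_i=\frac{\tau+\sum_kA_{ik}X_{ik}}{X_{ii}}\le2\tau+4\sqrt n\le L-1 .$$

In both cases $\lambda_i'\le L$.

*Part 3.* Iterate Part 2 from $3\cdot\mathbf 1$ with $d=0$. The residuals decay geometrically, so the steps are summable. The limit $\lambda^\star$ lies in the closed set $\mathcal C$ and has $\varphi(\lambda^\star)=0$. The distance bound follows from (5). For any correlation matrix $X$, positivity of $B(\lambda^\star)$ gives

$$\langle A,X\rangle\le\sum_i\lambda_i^\star=\langle A,X^\star\rangle+\langle B(\lambda^\star),X^\star\rangle=\langle A,X^\star\rangle+n\tau .\qquad∎$$

### A.4 Proof of Lemma 4

Number the rounds of the block from $0$. All probabilities are conditional on the preceding history.

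**Linear comparison.** Write (2) as

$$x^{t+1}=x^t-\eta B(\lambda^t)x^t+\sqrt{2\eta\tau}\,\xi^t+\eta(w^t+e^t),$$

where

$$\sigma w_i^t=\hat g_i^t-g_i(\theta^t),\qquad \sigma e_i^t=g_i(\theta^t)-\hat b_i-(A\theta^t)_i-\lambda_i^t\big(D'(\theta_i^t)-\theta_i^t\big).$$

The $w^t$ are martingale differences. Since $|\hat g_i|\le4$ and $|g_i|\le2$, they always satisfy $\|w^t\|\le6\sqrt n/\sigma$. From $D'(\theta)=\theta(1-\tanh^2\theta)$ we get

$$|D'(\theta)-\theta|\le|\theta|^3,\qquad0\le2D(\theta)\le\theta^2,\qquad|2D(\theta)-\theta^2|\le\theta^4/2. \tag{6}$$

If $\|x^t\|\le L$ and $\|\lambda^t\|_\infty\le3L$, then Lemma 2 and (6) give $|e_i^t|\le\sigma(2L^4+1+3\sigma L^4)$. Hence $\|e^t\|\le\sigma L^5=L^{-27}$.

Let $\bar\lambda\in\mathcal C$ be any reference point fixed at the start of the block. Put $Q=I-\eta B(\bar\lambda)$ and $\beta=1-\eta L^{-3}$, so that $0\preceq Q\preceq\beta I$. Define

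$$z^t=\sqrt{2\eta\tau}\sum_{l<t}Q^{t-1-l}\xi^l,\qquad y^t=\eta\sum_{l<t}Q^{t-1-l}w^l .$$

Unrolling the recursion gives

$$x^t=Q^tx^0+z^t+y^t+\eta\sum_{l<t}Q^{t-1-l}\big(e^l-\operatorname{diag}(\lambda^l-\bar\lambda)\,x^l\big).$$

For fixed $t$, each coordinate of $y^t$ is a sum of bounded martingale differences. The squares of their bounds sum to at most

$$\frac{36n\eta^2}{\sigma^2(1-\beta)}\le36L^{-52}.$$

By Azuma's inequality, the coordinate exceeds $L^{-25}$ in absolute value with probability at most $2e^{-L^2/72}$. So, except with probability $2nKe^{-L^2/72}$,

$$\|y^t\|\le L^{-24}\quad\text{for all }t\le K. \tag{7}$$

Suppose that (7) holds, and that $\|x^l\|\le L$ and $\|\lambda^l-\bar\lambda\|_\infty\le\delta\le1$ for all $l<t$. Since $\bar\lambda_i=B(\bar\lambda)_{ii}\in(0,2L]$, the bound on $e^l$ applies. Using $\eta\sum_{l\ge0}\beta^l=L^3$, we obtain

$$\|x^t-z^t\|\le\beta^t\|x^0\|+2L^{-24}+\delta L^4. \tag{8}$$

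The process $z^t$ is centered Gaussian. Summing a geometric series shows that its covariance is $X(\bar\lambda)Y_t$, where

$$Y_t=(I-Q^{2t})\big(I-\tfrac\eta2B(\bar\lambda)\big)^{-1},\qquad 0\preceq Y_t\preceq2I,\qquad\|Y_t-I\|\le2\eta L+2\beta^t. \tag{9}$$

All these matrices commute.

**Gaussian estimates.** Now take $\bar\lambda=\lambda^0\in\mathcal D$ and write $X=X(\lambda^0)$. The variances of the coordinates of $z^t$ sum to at most $4n\le4L$. Except with probability $2nKe^{-L/128}$, every coordinate at every time is within $\sqrt L/8$ standard deviations of zero. In that case

$$\|z^t\|\le L/4\quad\text{for all }t\le K. \tag{10}$$

For $t\ge l$, the cross-covariance of $z^t$ and $z^l$ is $Q^{t-l}XY_l$, whose norm is at most $4L\beta^{t-l}$. Centered jointly Gaussian variables satisfy $\operatorname{Cov}(F^2,G^2)=2\operatorname{Cov}(F,G)^2$. Therefore

$$\operatorname{Var}\Big(\frac1K\sum_{t<K}(z_i^t)^2\Big)\le\frac{64L^2}{K(1-\beta)}=64L^{-85}.$$

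Also $\frac1K\sum_{t<K}\beta^t\le L^{-87}$. By (9), the mean of this average is within $O(L^{-86})$ of $X_{ii}$. Chebyshev's inequality and a union bound show that, except with probability $64L^{-40}$,

$$\Big|\frac1K\sum_{t<K}(z_i^t)^2-X_{ii}\Big|\le2L^{-22}\quad\text{for all }i. \tag{11}$$

Events (7), (10) and (11) hold together with probability at least $1-L^{-39}$. Assume that they do.

**Conclusion.** We prove Part 1 by induction on $t$. If $\|x^l\|\le L$ for all $l<t$, then (3) and (6) give $\|\lambda^l-\lambda^0\|_\infty\le\kappa KL^2=L^{-28}$ for all $l\le t$. By (8),

$$\|x^t-z^t\|\le\beta^tL/2+3L^{-24}.$$

Together with (10), this gives $\|x^t\|\le L$. At $t=K$ it gives $\|x^K\|\le L/2$, because $\beta^K\le e^{-L^{87}}$.

The same estimate shows that the block average of $|(x_i^t)^2-(z_i^t)^2|$ is $O(L^{-23})$. By (6), $|2D(\theta_i^t)/\sigma^2-(x_i^t)^2|\le L^{-60}$. Sum (3) over the block and apply (11). This yields $\lambda^K=\lambda^0+h(\varphi(\lambda^0)+d)$ with $|d_i|\le L^{-21}$, and hence $\|d\|\le L^{-20}$. ∎

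### A.5 Proof of Theorem 1

By Hoeffding's inequality, calibration gives $|\hat b_i-b|\le\sigma^2$ for all $i$, except with probability $2n\exp(-K\sigma^4/32)=2n\exp(-L^{82}/32)$. The first block then has a good start.

By Lemmas 3 and 4, a block with a good start is followed by another, except with probability $L^{-39}$. Thus the conclusions of Lemma 4 hold in all $L^{35}$ blocks with probability at least $1-2L^{-4}$. On this event, at the start of the last block,

$$\|\varphi(\lambda)\|\le(1-L^{-34})^{L^{35}-1}\sqrt n+L^9\cdot L^{-20}\le2L^{-11}.$$

By Lemma 3(3) and Lemma 4(1), $\|\lambda^t-\lambda^\star\|_\infty\le3L^{-7}$ throughout that block.

Apply the linear comparison of Section A.4 to the last block, now with the deterministic reference $\bar\lambda=\lambda^\star$. Event (7) for this reference fails with probability at most $2nKe^{-L^2/72}$. Outside the failure events, (8) gives $\|x^T-z^K\|\le4L^{-3}$, and in particular $\|z^K\|\le L$.

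The vector $z^K$ is a fixed linear function of the injected noise. Hence $Z=Y_K^{-1/2}z^K$ has exactly the law $\mathcal N(0,X^\star)$. By (9), $\|Z-z^K\|=O(\eta L^2)$ on the same event. This proves the probability bound.

Every correlation matrix $X$ has $-n\le\langle\mathbf 1\mathbf 1^\top-I,X\rangle\le n^2-n$. Lemma 3(3) therefore implies

$$\langle P,X^\star\rangle\ge\mathrm{SDP}(P)-\rho n^2-n/L,$$

which gives (4). ∎

### A.6 Proof of Lemma 5

Step 4 takes at most $5L^{11}$ rounds, so the total is at most $2T$.

Put $\zeta=1/(20L^3)$. Step 4 forms at most $5L^4$ averages. By Hoeffding's inequality, each errs by more than $\zeta/4$ with probability at most $2e^{-L/12800}$. So, with probability at least $1-L^{-2}$, every estimated gain is accurate to within $\zeta/2$. Assume this event.

Every move then raises $\Phi$ by more than $1/(2L)$. The range of $\Phi$ is at most $2n$, so there are at most $4L^2$ moves. Some pass $\ell$ therefore contains no move. At that pass, every true gain is at most

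$$\frac1{2L}+\ell\zeta+\frac\zeta2\le\frac1L .$$

Later estimated gains at the same profile are at most $1/(2L)+(\ell+1)\zeta$, so nobody moves again. Thus $\hat{\mathbf s}$ is a $(1/L)$-equilibrium.

Write $F(\mathbf s)=\sum_jr(j)H_{|C_j(\mathbf s)|}\le RH_n$. On the event above, $\Phi(\hat{\mathbf s})\ge\Phi(\mathbf s^\circ)$. Outside it, $S$ falls by at most $2n$. Hence

$$\mathbb E\,S(\hat{\mathbf s})\ge\mathbb E\,S(\mathbf s^\circ)-2\big(RH_n-\mathbb E\,F(\mathbf s^\circ)\big)-2n/L^2 .$$

Each $|C_j(\mathbf s^\circ)|$ stochastically dominates $\mathrm{Bin}(n,q/m)$. By Jensen's inequality,

$$\frac d{dp}\,\mathbb E\,H_{\mathrm{Bin}(n,p)}=n\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,p)}\ge\frac n{1+np}.$$

Integrating gives $\mathbb E\,F(\mathbf s^\circ)\ge R\ln(1+nq/m)$. Since $H_n\le\int_{1/2}^{n+1/2}dv/v=\ln(1+2n)$,

$$RH_n-\mathbb E\,F(\mathbf s^\circ)\le R\ln\frac{1+2n}{1+nq/m}\le c_qR .\qquad∎$$

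### A.7 Proof of Theorem 2

The equilibrium claim follows from Lemma 5. We derive the welfare bound for arbitrary $m$, since it is used again below. Let $\mathrm{Ag}_2^\star$ be the largest agreement attainable with two projects. For $\mathbf s\in\{\pm1\}^n$,

$$\mathrm{Ag}(\mathbf s)=\tfrac12\big(V_++V_-+\mathbf s^\top P\mathbf s\big),\qquad\text{so}\qquad\mathrm{Ag}_2^\star\le\tfrac12\big(V_++V_-+\mathrm{SDP}(P)\big).$$

Standard jointly Gaussian variables with correlation $v$ have opposite signs with probability $\arccos(v)/\pi\ge\alpha(1-v)/2$. Replacing $v$ by $-v$ shows that they have equal signs with probability at least $\alpha(1+v)/2$. Summing over pairs and using (4),

$$\mathbb E\,\mathrm{Ag}(\operatorname{sign}Z)\ge\frac\alpha2\big(V_++V_-+\langle P,X^\star\rangle\big)\ge\alpha\,\mathrm{Ag}_2^\star-2R-n/L .$$

Each $Z_i$ is standard normal, so $\Pr[|Z_i|\le L^{-2}]\le L^{-2}$. By Theorem 1, $\operatorname{sign}\theta^T=\operatorname{sign}Z$ except with probability $(n+1)/L^2$. Since $0\le\mathrm{Ag}\le n$, this costs $O(n/L)$.

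Both members of a pair keep their selections in Step 3 with probability $(1-q)^2$, and all terms of $\mathrm{Ag}$ are nonnegative. Since $\mathrm{Ag}-S$ is constant, Lemma 5 gives

$$\mathbb E\,W^+(\hat{\mathbf s})\ge\mathbb E\,\mathrm{Ag}(\hat{\mathbf s})\ge(1-q)^2\alpha\,\mathrm{Ag}_2^\star-(2+2c_q)R-O(n/L). \tag{12}$$

For $m=2$, we have $\mathrm{Ag}_2^\star\ge\mathrm{OPT}^+-R$, and the theorem follows. ∎

### A.8 Proof of Theorem 3

The equilibrium claim again follows from Lemma 5.

*Option A.* By Theorem 2 we may assume $m\ge3$. Take a profile of maximum agreement. Let $a_+$ and $a_-$ be its satisfied friendship and enmity weights, so that $a_++a_-\ge\mathrm{OPT}^+-R$. Sending each of its coalitions to an independent uniform sign shows that $\mathrm{Ag}_2^\star\ge a_++a_-/2$.

If $a_-\le0.7(a_++a_-)$, apply (12) and use $0.65\alpha>0.56$. Otherwise $a_-\ge a_+$. With probability at least $1-L^{-2}$, Lemmas 1 and 5 then give

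$$W^+(\hat{\mathbf s})+\frac nL\ge\frac{a_+}m+\Big(1-\frac1m\Big)a_-\ge\frac{a_++2a_-}3\ge\frac{1.7}3\,(a_++a_-).$$

Since $W^+\ge0$ always, $a_++a_-\le n$, and $1.7/3>0.56$, the claim follows.

*Option B.* For every profile, the matrix with entries $\mathbf 1\{s_i=s_k\}$ is a correlation matrix. Hence $\mathrm{SDP}(P)\ge\mathrm{OPT}-R$.

Let $a=2\sqrt{\ln L}$, and let $\bar Z_i$ be $Z_i$ clipped to $[-a,a]$. Then

$$\mathbb E(Z_i-\bar Z_i)^2=2\int_0^\infty v^2\,\frac{e^{-(v+a)^2/2}}{\sqrt{2\pi}}\,dv\le e^{-a^2/2}=L^{-2}.$$

By Cauchy–Schwarz, $|\mathbb E\,\bar Z_i\bar Z_k-X^\star_{ik}|\le2/L$.

Let $\mathbf s'$ be the signs selected by Option B before the random replacement. They are independent given $\theta^T$, and $S(\mathbf s')=(V+\mathbf s'^\top P\mathbf s')/2$. Clipping is 1-Lipschitz and $P$ has zero diagonal. Theorem 1 and $V\ge0$ therefore give

$$\mathbb E\,S(\mathbf s')\ge\frac V2+\frac{\langle P,X^\star\rangle}{2a^2}-O(n/L)\ge\frac{\mathrm{OPT}-5R}{8\ln L}-O(n/L).$$

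If either member of a pair replaces her selection, the pair meets with probability $1/m$. Thus

$$\mathbb E\,S(\mathbf s^\circ)=(1-q)^2\,\mathbb E\,S(\mathbf s')+\big(1-(1-q)^2\big)\frac Vm\ge(1-q)^2\,\mathbb E\,S(\mathbf s').$$

Lemma 5 and $W\ge S$ complete the proof. ∎

### A.9 Proof of Proposition 1

Given a graph on $n$ vertices with at least one edge, use deterministic preferences with $P_{ik}=-1/n$ on edges and zero elsewhere. Assumptions 1–2 hold. The value $W^+$ is $2/n$ times the size of the cut, so $\mathrm{OPT}^+\ge2/n$.

With $\varepsilon=c/(2n)$, the supposed algorithm returns a cut of expected ratio at least $\alpha+3c/4$. The ratio never exceeds 1, so it is at least $\alpha+c/2$ with probability at least $c/4$. The best of $O(1/c)$ independent runs achieves this ratio with probability at least $2/3$. This contradicts the hypotheses. ∎
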